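# Which communication patterns can work? Decomposability regions of task automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task automaton is decomposable if it is bisimilar to the parallel composition of its projections onto the agents' local event sets. Karimadini and Lin observed that adding a communication link can destroy this property. We ask which sets of communication patterns can occur as the set of *all* patterns under which some deterministic task is decomposable. When at least two events are common to all agents, we give a complete answer for any number of agents. A set occurs if and only if it contains the fully connected pattern and obeys one closure rule. With fewer than two common events, this characterization fails. Under the same assumption, and for fixed numbers of agents and of sensor groups, we also determine up to a polynomial how many states are needed to produce a given set. It is the size of a pair of nondeterministic branching programs, an unrestricted one for the individual agent and a monotone one for the team. For two agents that keep their own events, every possible set is produced by some task language, whichever deterministic automaton presents it. In that setting, deciding whether one working pattern can be changed into another link by link, without losing decomposability, is PSPACE-complete.

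## I. INTRODUCTION

Top-down design of a multi-agent system starts from one specification for the whole team and derives a local task for each agent. What an agent can be asked to do depends on the events it senses or receives. The design therefore succeeds under some communication patterns and fails under others.

Karimadini and Lin developed this approach for tasks given as deterministic automata. They studied when a task is decomposable under a given pattern [2], [3], when it stays decomposable after links fail [4], and how to change the pattern so that it becomes decomposable [1]. The last of these papers shows that communication can hurt. A new link may create a violation, whose repair calls for another link, which creates a further violation. Its authors resort to exhaustive search for this reason.

This paper asks how far the phenomenon goes. Call the set of all patterns under which a task is decomposable its *decomposability region*. Which sets are regions, and how large must a task be to have a complicated one? The answer says exactly what a designer may infer from the patterns already tested.

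Related work has mostly concerned languages. Finding a smallest alphabet extension for conditional decomposability is NP-hard [5]. The closest work is that of Lin, Masopust, Wonham and Su [6]. They study when decomposability of a language under several distributions of the alphabet forces it under another. They describe the one-premise case by the domination order used below, and give partial procedures for several premises. Language decomposability is monotone, however, so links never hurt there. A deterministic variant of the automaton projection is used for reward machines [7], where choosing the local event sets may also require a search [8]. We know of no earlier description of the possible regions. The idea of building one object that satisfies exactly a prescribed set of constraints comes from Armstrong's work on database dependencies [9].

We first split decomposability into a monotone condition on the team and a condition on each agent separately. The main work is to show that, given two common events, these two conditions can be prescribed freely and independently. This yields the characterization (Theorem 1). For fixed numbers of agents and sensor groups, the construction is optimal up to a polynomial (Theorem 2). A second construction, for two agents, does not depend on how the task is presented (Theorem 3). It gives the hardness of link-by-link reconfiguration (Theorem 4).

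Section II fixes the notation and states the problems. Section III presents the results with examples, and Section IV concludes. The lemmas are proved in the Appendix.

## II. PROBLEM FORMULATION

### A. Definitions and notations

A *task* is a finite deterministic automaton $A=(Q,q_0,E,\delta)$, where $\delta$ is partial and every state is reachable. Its generated language is $L(A)$. After a string $w\in L(A)$, an event $e$ is *legal* if $we\in L(A)$, and *illegal* otherwise.

For $F\subseteq E$, the map $p_F$ erases the events outside $F$. As in [1], the *projection* $P_F(A)$ merges the two ends of every transition labelled outside $F$. Its states are the resulting *classes*. It has a transition $[q]\xrightarrow{e}[\delta(q,e)]$ whenever $e\in F$ and $\delta(q,e)$ is defined, so it may be nondeterministic.

An *$F$-walk* in $A$ follows transitions labelled in $F$ forwards and crosses the other transitions in either direction. It *spells* the sequence of its labels in $F$. Thus $P_F(A)$ reaches $[q]$ on $u$ exactly when some $F$-walk from $q_0$ to $q$ spells $u$. Put

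$$K_F=\{w\in E^*: p_F(w)\in L(P_F(A))\}.$$

This language is prefix-closed and contains $L(A)$.

In a parallel composition, an event is executed jointly by all components whose event sets contain it. The task is *decomposable* under $(E_1,\dots,E_n)$ if $\|_{i=1}^n P_{E_i}(A)$ is bisimilar to $A$. This composition generates $\bigcap_i K_{E_i}$.

Fix $n\ge2$ agents and a partition

$$E=C\cup X,\qquad X=X_1\cup\dots\cup X_r,\qquad m=|X|\ge1 .$$

The *common events* in $C$ are seen by every agent. The sets $X_1,\dots,X_r$ are the *sensor groups*. A *view* is a set $F$ with $C\subseteq F\subseteq E$, and its *hidden set* is $E\setminus F$.

A *pattern* is a tuple $\mathbf E=(E_1,\dots,E_n)$ of views such that each group is contained in at least one view. We write $H_i=E\setminus E_i$. Two choices of groups are of particular interest.

- If the groups are single events, every tuple of views covering $E$ is a pattern.
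- If $X_i$ consists of the events sensed by agent $i$, every way of sending these events to other agents gives a pattern.

The *full pattern* is $\mathbf 1=(E,\dots,E)$. A tuple $\mathbf E'$ *dominates* $\mathbf E$, written $\mathbf E\preceq\mathbf E'$, if every $E_i$ is contained in some $E'_j$. A tuple of views that dominates a pattern is itself a pattern.

A *program* is a nondeterministic branching program [10]. It is a directed graph with a source and a target, whose arcs are unlabelled or labelled by literals. It accepts an input if some walk from source to target has only true labels. Its size is its number of nodes and arcs. It is *monotone* if no label is negated. Our programs read either one hidden set, through variables $[x\in H]$, or a pattern, through variables $[x\in H_i]$.

### B. Problem formulation

**Definition 1 (Region).** The *region* $\mathcal D(A)$ is the set of patterns under which $A$ is decomposable.

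**Problem 1.** Which sets of patterns are regions?

**Problem 2.** Given a region $\mathcal D$, what is the least number $\sigma(\mathcal D)$ of states of a task $A$ with $\mathcal D(A)=\mathcal D$?

## III. DECOMPOSABILITY REGIONS

### A. Motivating examples

The two examples fail in different ways. Both have two agents and $C=\{a,b\}$.

**Example 1.** Agent 1 senses $x$ and $y$. The task has initial state $0$ and transitions

$$0\overset{x}{\longleftrightarrow}1,\qquad 0\xrightarrow{a}\omega,\qquad 1\xrightarrow{a}\alpha,\qquad \alpha\overset{y}{\longleftrightarrow}\omega,\qquad \omega\xrightarrow{b}q_f .$$

If agent 2 receives nothing, its projection is the chain $ab$, and the task is decomposable. Now send it $y$. It still merges $0$ with $1$, but it separates $\alpha$ from $\omega$. On $a$ it may move to $\{\alpha\}$ and then refuse the legal event $b$. Sending $x$ as well restores decomposability.

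**Example 2.** Agent 1 senses $x$ and agent 2 senses $y$. Each of these events toggles its own bit, and both bits start at zero. The event $b$ is legal when the bits differ, and it ends the task. Without links, both agents allow $b$ at the start, where it is illegal. Either link repairs this.

### B. Two sources of undecomposability

**Definition 2.** A pattern is *safe* for $A$ if $\bigcap_iK_{E_i}=L(A)$. A view $F$ *stalls* $A$ if there are $we\in L(A)$ with $e\in F$, and a class reached by $P_F(A)$ on $p_F(w)$, such that this class does not enable $e$.

**Lemma 1.** A task is decomposable under $\mathbf E$ if and only if $\mathbf E$ is safe and none of $E_1,\dots,E_n$ stalls it.

**Lemma 2.** If $\mathbf E$ is safe and $\mathbf E\preceq\mathbf E'$, then $\mathbf E'$ is safe. The view $E$ never stalls a task, and every pattern containing this view is safe.

*Proof.* See the Appendix for both lemmas. ∎

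**Remark 1.** The split parallels the separation of simulation from local determinism in [3]. Absence of stalls is also akin to the observer property of [11]. The point here is that stalling depends on one view only. A link can therefore do harm only by making its receiver's view stall, whatever the other agents see. In particular, a link never creates an illegal string. For instance, the string $e_1e_2e_4e_6$ in Example 4 of [1] is already generated before the link is added.

### C. Prescribing the unsafe patterns and the stalling views

Assume in this subsection that $C$ contains two distinct events $a,b$. We use an intermediate model in which the events of $X$ serve only to merge states.

**Definition 3 (Board).** A *board* has a finite nonempty set $\Theta$ of *positions*, a partial map $\mu:\Theta\times\{a,b\}\to\Theta$ of *moves*, and a set of *contacts*. A contact is an undirected edge between positions, labelled by an event of $X$.

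For $H\subseteq X$, an *$H$-class* is a connected component under the contacts labelled in $H$. An *$H$-walk* follows moves forwards and crosses contacts labelled in $H$. Let $R_H(\theta,u)$ be the set of endpoints of the $H$-walks from $\theta$ whose moves spell $u$. It is a union of $H$-classes. A *run* is a pair $(\theta,u)$ such that $\mu(\theta,u)$ is defined.

- A set $H$ *stalls* the board if, for some run $(\theta,u)$, a move enabled at $\mu(\theta,u)$ is enabled nowhere in some $H$-class of $R_H(\theta,u)$.
- A pattern *leaks* on the board if, for some run $(\theta,u)$, a move not enabled at $\mu(\theta,u)$ is enabled somewhere in $R_{H_i}(\theta,u)$ for every $i$.

A run may start at any position. This reflects the requirement that every state of a task be reachable. It is also the main difficulty, since a construction must behave correctly when it is entered in the middle.

**Lemma 3.** For every board there is a task with at most $2(m+1)^r|\Theta|$ states that has the following two properties. A view stalls the task exactly when its hidden set stalls the board. A pattern is unsafe for the task exactly when it leaks on the board.

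**Lemma 4.** Let $M$ be a monotone program that rejects $\mathbf 1$, and whose accepted patterns are closed downwards under $\preceq$. There is a board with $O(nm|M|)$ positions that no set stalls, and on which exactly the accepted patterns leak.

**Lemma 5.** Let $N$ be a program on subsets of $X$ that rejects $\emptyset$. There is a board with $(|N|+m)^{O(1)}$ positions on which no pattern leaks, and that exactly the accepted sets stall.

*Proof.* See the Appendix for all three lemmas. ∎

### D. Characterization of the regions

**Theorem 1.** Let $|C|\ge2$. A set $\mathcal D$ of patterns is the region of a task if and only if it satisfies the following region conditions.

- **RC1:** $\mathbf 1\in\mathcal D$.
- **RC2:** If a pattern $\mathbf E$ dominates a member of $\mathcal D$, and each view $E_i$ occurs in some member of $\mathcal D$, then $\mathbf E\in\mathcal D$.

Both conditions are necessary for every $C$.

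*Proof.* RC1 holds for every region by Lemmas 1 and 2. A pattern as in RC2 is safe by Lemma 2, and none of its views stalls by Lemma 1. Hence it belongs to the region.

Conversely, let $\mathcal D$ satisfy both conditions. Let $\mathcal U$ be the set of patterns that dominate no member of $\mathcal D$. It is closed downwards and does not contain $\mathbf 1$. Let $M$ have one path for each $\mathbf E'\in\mathcal U$, which tests $H_i'\subseteq H_i$ for all $i$. Then $M$ is monotone and accepts exactly the patterns in $\mathcal U$. Let $N$ accept exactly the hidden sets of the views that occur in no member of $\mathcal D$. By RC1 it rejects $\emptyset$.

Take the disjoint union of the boards given by Lemmas 4 and 5. A stall or leak on a disjoint union is a stall or leak on one of its parts. Apply Lemma 3. By Lemma 1, the resulting region consists of the patterns outside $\mathcal U$ all of whose views occur in members of $\mathcal D$. By RC2 this set is $\mathcal D$. ∎

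**Remark 2 (What testing reveals).** Let $|C|\ge2$, and suppose that an unknown task is decomposable under all patterns in a set $\mathcal S\ni\mathbf 1$. The patterns that dominate a member of $\mathcal S$ and use only views from $\mathcal S$ form a set satisfying RC1 and RC2. They are therefore exactly the patterns that are guaranteed to work. Moreover, there is a single task for which all the others fail.

The assumption on $C$ cannot be weakened.

**Lemma 6.** Let $n=3$, let $X$ consist of four single-event groups, and let $\mathcal D^*$ be the set of patterns in which some two agents jointly see all events. Then $\mathcal D^*$ satisfies RC1 and RC2, but it is not a region if $|C|\le1$.

*Proof.* See the Appendix. ∎

### E. The number of states

**Definition 4.** A *description* of a region $\mathcal D$ is a pair $(N,M)$ of programs such that:

1. $M$ is monotone, and its accepted patterns are closed downwards under $\preceq$;
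2. a pattern $\mathbf E$ lies in $\mathcal D$ if and only if $M$ rejects $\mathbf E$ and $N$ rejects each $H_i$.

Let $\beta(\mathcal D)$ be the least value of $|N|+|M|$ over all descriptions.

**Lemma 7.** For every task there is a program of size $(|Q||E|)^{O(1)}$ that accepts exactly the hidden sets of the stalling views. There is also a monotone program of size $O(n|E||Q|^{n+1})$ that accepts exactly the unsafe patterns.

*Proof.* See the Appendix. ∎

**Theorem 2.** Let $|C|\ge2$. For every region $\mathcal D$, with $\sigma=\sigma(\mathcal D)$ and $\beta=\beta(\mathcal D)$,

$$\sigma\le (m+1)^r(\beta+n+m)^{O(1)},\qquad \beta\le(\sigma|E|)^{O(1)}+O(n|E|\sigma^{n+1}).$$

The implied constants are absolute. For fixed $n$ and $r$, each of $\sigma$ and $\beta$ is thus bounded by a polynomial in the other and $|E|$.

*Proof.* In a description, $M$ rejects $\mathbf 1$ and $N$ rejects $\emptyset$, because $\mathbf 1\in\mathcal D$. Lemmas 3–5, combined as in Theorem 1, give the first bound. By Lemmas 1 and 2, the programs of Lemma 7 form a description of $\mathcal D(A)$. This gives the second bound. ∎

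**Example 3.** Fix $n$, $r$ and $C=\{a,b\}$. There is a task with $m^{O(1)}$ states that is decomposable exactly when every agent misses an even number of events. Indeed, parity has a program of linear size. For this task, adding or deleting any single link of a working pattern destroys decomposability.

More generally, consider any property of hidden sets that holds for $\emptyset$. The region "every $H_i$ has the property" comes from tasks of polynomial size if and only if the negation of the property has programs of polynomial size. For the "only if" direction, apply Lemma 7 and note that $F$ stalls exactly when $(F,E,\dots,E)$ is outside the region.

The next example shows an exponential gap between the two kinds of condition.

**Example 4.** Let $n=r=2$ and $C=\{a,b\}$. Let $X_1$ be the edge set of $K_{k,k}$, and let $X_2=\{z\}$. Call $H$ *odd* if its edges contain a spanning subgraph with all degrees odd. This monotone property is decidable in logarithmic space, but its monotone circuits have size $2^{k^{\Omega(1)}}$ [12, Theorem 2]. Consider two sets of patterns.

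- $\mathcal D_1$ excludes a pattern if some agent has an odd hidden set.
- $\mathcal D_2$ excludes a pattern if some agent has an odd hidden set and the other agent misses $z$.

By Example 3, $\mathcal D_1$ is a region and $\sigma(\mathcal D_1)=k^{O(1)}$.

The set $\mathcal D_2$ is also a region. A pattern excluded from it has two proper views. If it dominates $\mathbf E$, then $E_1$ and $E_2$ lie in different ones, since they cover $E$. So $\mathbf E$ is excluded too, and RC2 follows. RC1 is clear.

Every pattern $(E,F)$ lies in $\mathcal D_2$. In any description of $\mathcal D_2$, therefore, $N$ rejects everything and $M$ accepts exactly the excluded patterns. Setting $H_2=\{z\}$ and $z\notin H_1$ turns $M$ into a monotone program for oddness. Computing its transitive closure gives a monotone circuit of size $|M|^{O(1)}$. Theorem 2 now gives

$$\sigma(\mathcal D_2)\ge2^{k^{\Omega(1)}}.$$

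### F. Two agents: task languages and reconfiguration

The tasks of Lemma 3 need not be minimal automata, so their regions might owe something to the way they are presented. For two agents that keep their own events, this dependence can be removed.

Let $n=2$ and $a,b\in C$. Let the groups be $X_1$ and $X_2$, where $X_2$ may be empty. An *extension* is a pattern with $X_i\subseteq E_i$ for $i=1,2$, so that $H_i\subseteq X_{3-i}$. A *link* is an event of $X_{3-i}$ that belongs to $E_i$. Call a task *reversible* if each transition $q\xrightarrow{x}q'$ with $x\in X$ comes with the transition $q'\xrightarrow{x}q$.

**Lemma 8.** If $A$ is reversible, then every task $A'$ with $L(A')=L(A)$ satisfies $\mathcal D(A')=\mathcal D(A)$.

**Definition 5 (Rules).** A *local rule* $(i,S,T)$ has $S,T\subseteq X_{3-i}$ and $S\neq\emptyset$. An extension violates it if $S\subseteq H_i$ and $T\cap H_i=\emptyset$. A *joint rule* $(S_1,S_2)$ has $\emptyset\ne S_i\subseteq X_{3-i}$. An extension violates it if $S_1\subseteq H_1$ and $S_2\subseteq H_2$.

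**Lemma 9.** From a list of rules one can construct, in polynomial time, a reversible task that is decomposable under exactly the extensions that violate no rule.

*Proof.* See the Appendix for both lemmas. ∎

**Theorem 3.** Let $n=2$ and $|C|\ge2$. For every task $A$ there is a prefix-closed regular language $L$ such that every task generating $L$, including the minimal one, is decomposable under exactly the same extensions as $A$.

*Proof.* For each $i$ and each $H\subseteq X_{3-i}$ whose view stalls $A$, take the local rule $(i,H,X_{3-i}\setminus H)$. For each unsafe extension, take the joint rule $(H_1,H_2)$. By Lemma 2, the sets that must be nonempty are nonempty, and an extension violates a joint rule exactly when it is unsafe. Apply Lemmas 1, 9 and 8. ∎

Finally, suppose that a team must change from one working pattern to another, keeping the task decomposable at every step.

**Theorem 4.**

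1. For any $n$ and $C$, any two patterns in a region are joined within the region by at most $n+1$ steps, each of which changes the view of one agent.
2. Let $n=2$ and $|C|\ge2$, and let each step add or delete one link. Given a task, its groups and two extensions in its region, it is PSPACE-complete to decide whether they are joined through extensions in the region. There are tasks with $m^{O(1)}$ states for which a route exists but every route has $2^{\Omega(\sqrt m)}$ steps.

*Proof.* For part 1, give agent 1 the view $E$. Then give each other agent its new view, and finally give agent 1 its new view. The intermediate patterns dominate $\mathbf 1$, so RC2 keeps them in the region.

For part 2, an extension can be tested in polynomial time, since the composition has at most $|Q|^2$ states. A route can be guessed step by step, so the problem is in PSPACE by Savitch's theorem.

For hardness we use [13, Theorems 2.9 and 2.10]. It is PSPACE-complete to decide whether two satisfying assignments of a 3-CNF formula are joined by single-variable flips through satisfying assignments. Moreover, with $k$ variables the shortest such route can have length $2^{\Omega(\sqrt k)}$.

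Given a formula on a set $V$ of variables, let $X_1=V\cup\{z_1,z_2\}$ and $X_2=\emptyset$. Take the following rules.

- For $j=1,2$ and each $x\in X_1\setminus\{z_j\}$, take $(2,\{x\},\{z_j\})$.
- For each clause, take $(2,S,T)$, where $S$ consists of $z_1$ and the negated variables of the clause, and $T$ consists of its unnegated variables.

The sets $H_2$ that violate no rule are $\emptyset$ and the sets $\{z_1,z_2\}\cup W$, where $W$ is the set of true variables of a satisfying assignment. The set $\emptyset$ differs from each of the others in at least two events. So routes between the others correspond exactly to routes between satisfying assignments. Lemma 9 completes the reduction. It also gives the length bound, as a formula has $O(k^3)$ distinct clauses. ∎

## IV. CONCLUSIONS

With two common events, the only constraints on a decomposability region are that it contains the full pattern and satisfies RC2. Safety can be any condition that holds for the full pattern and is preserved under domination. The stalling views can be any family that omits $E$. For fixed numbers of agents and groups, the number of states needed is determined up to a polynomial by branching program size. The irregular behaviour reported in [1] is therefore as general as Lemmas 1 and 2 allow.

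Three questions remain open here. We have not characterized the regions when there is at most one common event, or the regions of minimal automata for three or more agents. We also do not know whether the exponential dependence on $r$ in Theorem 2 is necessary.

## V. APPENDIX

### A. Proof of Lemma 1

Since $A$ is deterministic, an automaton is bisimilar to $A$ if and only if, for every $w\in L(A)$, each state it reaches on $w$ enables exactly the legal events. Necessity follows by induction on $w$. For sufficiency, relate $\delta(q_0,w)$ to all states reached on $w$.

The states that the composition reaches on $w$ are all the tuples of classes reached locally on the strings $p_{E_i}(w)$. Each factor is nonempty, because it contains the class of $\delta(q_0,w)$. So some reached tuple refuses a legal event exactly when some view stalls. Some reached tuple enables an illegal event exactly when $\bigcap_iK_{E_i}\setminus L(A)$ is nonempty, as one sees by taking a shortest string in this set. ∎

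### B. Proof of Lemma 2

Let $F\subseteq F'$. An $F'$-walk spelling $p_{F'}(w)$ is an $F$-walk spelling $p_F(w)$. Hence $K_{F'}\subseteq K_F$. If $\mathbf E\preceq\mathbf E'$, it follows that

$$L(A)\subseteq\bigcap_jK_{E'_j}\subseteq\bigcap_iK_{E_i}.$$

The remaining claims hold because $P_E(A)=A$. ∎

### C. Proof of Lemma 3

Let $\Theta=\{\theta_1,\dots,\theta_k\}$. The task has *selector states* $d_1,\dots,d_k$, of which $d_1$ is initial. It also has a state $(U,Z)$ for every $U\subseteq X$ containing at most one event of each group, and every $U$-class $Z$. Identify $(\emptyset,\{\theta\})$ with $\theta$. The transitions are:

- $d_j\xrightarrow{a}d_{j+1}$ for $j<k$, and $d_j\xrightarrow{b}\theta_j$ for all $j$;
- the moves of the board;
- $(U,Z)\xrightarrow{x}(U\cup\{x\},Z')$ whenever the group of $x$ is disjoint from $U$, where $Z'$ is the $(U\cup\{x\})$-class containing $Z$.

All states are reachable, and there are at most $2(m+1)^rk$ of them.

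Fix a view with hidden set $H$. Each selector state is a class by itself. The other classes have three properties.

(i) The set $V=U\setminus H$ is constant on a class; call it the *record* of the class. A visible event of $X$ adds itself to the record.

(ii) A class with record $V$ contains a state $(V,Z_0)$. Indeed, $(U,Z)$ is reached from any position in $Z$ by reading first the events of $V$ and then those of $U\cap H$.

(iii) The positions in a class with empty record form one $H$-class. A contact labelled $x\in H$ joins two positions with the same $x$-successor. Conversely, if $U\subseteq H$, then $Z$ lies within one $H$-class, and hidden transitions preserve that $H$-class.

The strings of the task are $a^{j-1}$ and $a^{j-1}buv$. Here $(\theta_j,u)$ is a run, and $v\in X^*$ has at most one event from each group. After $a^{j-1}$, every agent is at $\{d_j\}$ and enables exactly the legal events in its view.

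Suppose that $v\ne\varepsilon$, and let $U$ be its set of events. By (i), every class reached by agent $i$ has record $U\setminus H_i$. The legal events are those of the groups disjoint from $U$, and by (ii) no agent that sees one of them refuses it. An event of a group meeting $U$ is disabled by an agent that sees the whole group. Common events are disabled by any agent with a nonempty record, and such an agent exists. So there is no stall and no illegal event at these strings.

Finally, suppose that $v=\varepsilon$. All events of $X$ are legal and are enabled by the agents that see them. The events of $C\setminus\{a,b\}$ label no transition. By (iii), the classes reached by a view correspond to the $H$-classes in $R_H(\theta_j,u)$. For $a$ and $b$, stalling the task and enabling an illegal event are thus exactly the two conditions of Definition 3. ∎

### D. Proofs of Lemmas 4 and 5

**Tracks.** Both proofs use the following construction. At the cost of a constant factor in size, a monotone program can be given this form:

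- the target $t$ has no outgoing arc;
- every other node $\nu$ is either a *choice node*, with two unlabelled arcs to nodes $\nu_a,\nu_b$, or a *test node*, with one labelled arc to $\nu_a$;
- the source $s$ is a choice node with no incoming arc.

To obtain this form, subdivide the labelled arcs, replace large out-degrees by binary trees, and add a new source. Double single unlabelled arcs, and give each dead end two loops.

A *track* $\tau$ is a copy of the program, with positions $(\nu,\tau)$. Its moves are $(\nu,\tau)\xrightarrow{a}(\nu_a,\tau)$ for $\nu\neq t$, and also $(\nu,\tau)\xrightarrow{b}(\nu_b,\tau)$ at choice nodes. There is always a track named $0$.

To install a *gate* $y$ at a test node $\nu$ of a track $\tau\neq0$, redirect the move of $(\nu,\tau)$ to $(\nu_a,0)$. Then add a twin position, joined to $(\nu,\tau)$ by a contact $y$, with an $a$-move to $(\nu_a,\tau)$. Both positions belong to $\tau$ and *lie over* $\nu$.

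We shall add further positions over $t$, with contacts among the positions over $t$ of one track. Some positions over $t$ will be *lit*, which means that they carry a $b$-loop. There are no other moves over $t$. Contacts between different tracks will lie over $s$. Two facts follow.

**(T1)** A run and a walk that start at the same position and spell the same string end over the same node. Over a node other than $t$, all positions enable the same moves. A run that uses the loop of a lit position ends at that position, and then every class of $R_H$ contains a lit position. So we need consider only runs that end over $t$ without using such a loop; call them *complete*. A stall is a complete run with a lit end for which some class of $R_H$ has no lit position. A leak is a complete run with an unlit end for which every $R_{H_i}$ contains a lit position.

**(T2)** Contacts between tracks can be crossed only before the first move. Otherwise a run or walk changes track only by falling to track $0$, where it stays. The strings of the complete runs from a position over $s$ correspond to the $s$–$t$ walks $\pi$ of the program. An $H$-walk that spells such a string, and makes its first move from track $\tau\ne0$, can finish on $\tau$ exactly when all gates of $\tau$ along $\pi$ have labels in $H$.

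**Proof of Lemma 4.** Use track $0$ and one track $(i,x)$ of $M$ for each agent $i$ and each $x\in X$. On track $(i,x)$, install the gate $y$ at every test node with a label of the form $[y\in H_i]$. Add one lit position to this track, joined to its copy of $t$ by a contact $x$. Join every two positions over $s$ by contacts with all labels in $X$. There are $O(nm|M|)$ positions.

A lit position is entered by no move except its loop. So a complete run with a lit end is empty, and its $R_H$ is the class of that lit position. Hence no set stalls the board.

Consider a complete run with an unlit end that does not start over $s$. It starts at an unlit position. If it starts on track $0$, no walk reaches a lit position. If it starts on track $(i,x)$, the only lit position that a walk could reach lies behind a contact $x$. An agent that sees $x$ cannot reach it. So such runs give no leak.

Now take a complete run that starts over $s$, with corresponding walk $\pi$. Its end is unlit. Let $H_i^\pi$ be the set of events $y$ such that $[y\in H_i]$ labels an arc of $\pi$. By (T2), agent $j$ reaches the lit position of track $(i,x)$ exactly when $x\in H_j$ and $H_i^\pi\subseteq H_j$. Therefore $\mathbf E$ leaks if and only if, for some $\pi$,

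$$\text{each }H_j\text{ is nonempty and contains some }H_i^\pi. \tag{1}$$

If (1) holds, the tuple $(E\setminus H_1^\pi,\dots,E\setminus H_n^\pi)$ dominates $\mathbf E$. It is therefore a pattern, and $M$ accepts it along $\pi$. By downward closure, $M$ accepts $\mathbf E$.

Conversely, let $M$ accept $\mathbf E$ along $\pi$. Then $H_j^\pi\subseteq H_j$ for all $j$. No $H_j$ is empty, since otherwise $\mathbf 1\preceq\mathbf E$ and $M$ would accept $\mathbf 1$. So (1) holds. ∎

**Proof of Lemma 5.** We treat each size $k=1,\dots,m$ of the hidden set separately, using Berkowitz's elimination of negations on slices [14].

The condition "at least $k$ of these events lie in $H$" has a monotone counting program of size $O(m^2)$. In $N$, replace every arc labelled $[y\notin H]$ by such a program for $|H\setminus\{y\}|\ge k$. Put the result in series with a program for $|H|\ge k$. This gives a monotone program $N_k$ of size $O(m^2|N|)$. It rejects when $|H|<k$, and agrees with $N$ when $|H|=k$.

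We also need an undirected graph $G_k$ with labelled edges and two terminals, such that the edges labelled in $H$ connect the terminals exactly when $|H|>k$. Valiant [15] showed that majority has monotone formulas of polynomial size. Fixing inputs to constants gives such formulas for every threshold. Reading AND as series connection and OR as parallel connection gives $G_k$ of size $m^{O(1)}$. For $k=m$, take two isolated terminals.

For each $k$ and each $x\in X$, build a board from three tracks $0,1,2$ of $N_k$, as follows.

- On track $1$, install the gate $y$ at every test node labelled $[y\in H]$. Tracks $0$ and $2$ have no gates.
- Join $(s,1)$ to $(s,2)$ by a contact $x$.
- Make $(t,2)$ lit.
- Join $(t,0)$ to a new lit position by a contact $x$.
- Identify $(t,1)$ with one terminal of a copy of $G_k$, whose edges become contacts. Join the other terminal to another new lit position by a contact $x$.

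A complete run with an unlit end starts at an unlit position of track $0$ or $1$. An agent that sees $x$ can then reach neither track $2$ nor the two new lit positions. So no pattern leaks.

A complete run that ends at a new lit position is empty and gives no stall. Any other complete run with a lit end lies on track $2$. For it, $R_H=\{(t,2)\}$ unless the run starts at $(s,2)$ and $x\in H$.

In that remaining case, let $\pi$ be the corresponding walk. Besides $(t,2)$, the set $R_H$ can contain only the classes of $(t,0)$ and $(t,1)$. The class of $(t,0)$ contains a lit position, since $x\in H$. The class of $(t,1)$ is reached exactly when all labels of $\pi$ are true, and it has no lit position exactly when $|H|\le k$.

Thus $H$ stalls this board if and only if $x\in H$, $N_k$ accepts $H$, and $|H|\le k$. Equivalently, $x\in H$, $|H|=k$, and $N$ accepts $H$. Since $N$ rejects $\emptyset$, the disjoint union of these $m^2$ boards has the required properties. ∎

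### E. Proof of Lemma 6

The set $\mathcal D^*$ contains $\mathbf 1$ and is closed upwards under $\preceq$, so it satisfies RC1 and RC2. Suppose that $|C|\le1$ and $\mathcal D^*=\mathcal D(A)$. Write $L=L(A)$, and write $K(Y)=K_{Y\cup C}$ for $Y\subseteq X$.

Every view occurs in $\mathcal D^*$, so no view stalls, and $\mathcal D^*$ is exactly the set of safe patterns. The pattern with views $Y\cup C$, $Y\cup C$ and $(X\setminus Y)\cup C$ gives

$$L=K(Y)\cap K(X\setminus Y)\qquad\text{for all }Y\subseteq X. \tag{2}$$

Let $\#w$ be the number of occurrences of common events in $w$. Suppose that $\#w=\#u$. Since $|C|\le1$, we can cut both strings at these occurrences and recombine the pieces. This gives a string $\langle w,u\rangle_Y$ that has the projection of $w$ on $Y\cup C$ and the projection of $u$ on $(X\setminus Y)\cup C$. By (2), it lies in $L$ whenever $w\in K(Y)$ and $u\in K(X\setminus Y)$.

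Partition $X$ into three nonempty sets $Y_1,Y_2,Y_3$. The corresponding pattern is unsafe, so there is

$$w\in K(Y_1)\cap K(Y_2)\cap K(Y_3)\setminus L .$$

We claim that no $u\in L$ has $\#u=\#w$. Otherwise, replace $u$ by $\langle w,u\rangle_{Y_i}$ for $i=1,2,3$ in turn. The result lies in $L$ and has the same projection as $w$ on each $Y_i\cup C$. It can be turned into $w$ by swapping adjacent events from different sets $Y_i$. By (2), such swaps preserve membership in $L$. Hence $w\in L$, a contradiction.

If $C=\emptyset$, the claim already fails for $u=\varepsilon$. Otherwise, prefix closure shows that $\#$ has a maximum $T$ on $L$, and that $\#w>T$ for every such $w$. Apply this to the partitions $\{x_1,x_2\},\{x_3\},\{x_4\}$ and $\{x_3,x_4\},\{x_1\},\{x_2\}$. Passing to prefixes gives $w\in K(\{x_1,x_2\})$ and $w'\in K(\{x_3,x_4\})$ with $\#w=\#w'=T+1$. Then $\langle w,w'\rangle_{\{x_1,x_2\}}$ lies in $L$, which contradicts the definition of $T$. ∎

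### F. Proof of Lemma 7

Given $A$ and $F$, stalling can be decided in nondeterministic logarithmic space. Guess $w\in L(A)$ event by event, together with an $F$-walk spelling $p_F(w)$, and store only the two current states. Guess a legal event $e\in F$. Then verify that hidden transitions connect the end of the walk to no state that enables $e$. This last step is a non-reachability test, which is in nondeterministic logarithmic space by the Immerman–Szelepcsényi theorem [16], [17]. With $A$ fixed, the configuration graph of this algorithm is the required program.

For safety, use nodes $(q,q_1,\dots,q_n)\in Q^{n+1}$, with source $(q_0,\dots,q_0)$. An arc labelled $[x\in H_i]$ moves $q_i$ across an $x$-transition in either direction.

In addition, each event $e$ is processed through $n$ auxiliary layers. In layer $i$, an unlabelled arc replaces $q_i$ by $\delta(q_i,e)$ if this is defined. If $e\in X$, an arc labelled $[e\in H_i]$ may instead leave $q_i$ unchanged. After the last layer, $q$ is replaced by $\delta(q,e)$ if this is defined. Otherwise the program moves to the target.

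The program accepts exactly when there are $w\in L(A)$ and an illegal event $e$ such that every agent $i$ has an $E_i$-walk from $q_0$ spelling $p_{E_i}(we)$. This says that the pattern is unsafe. The program is monotone and has the stated size. ∎

### G. Proof of Lemma 8

Let $L=L(A)$, and let $A_0$ be its minimal automaton, whose states are the residuals $w^{-1}L$ for $w\in L$. If $wx\in L$ with $x\in X$, then $w$ and $wxx$ lead to the same state of $A$. So $A_0$ is reversible.

Let $A'$ be any task generating $L$, and let $\phi$ send each of its states to its residual. This map preserves the initial state, the transitions and the sets of enabled events. For any view $F$, it maps each class of $A'$ into a class of $A_0$. It is also onto that class. Indeed, by reversibility any two states of the class are joined by a directed path of hidden transitions, and such a path lifts to $A'$.

Hence $Y\mapsto\phi(Y)$ is a bisimulation between $P_F(A')$ and $P_F(A_0)$. Parallel composition preserves bisimilarity, and $A'$ is bisimilar to $A_0$. Therefore $\mathcal D(A')=\mathcal D(A_0)$, and this applies to $A'=A$ as well. ∎

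### H. Proof of Lemma 9

For an empty list, take one state and no transitions. Otherwise, build one component for each rule, and enter the components through a chain of selector states as in Lemma 3. Add a state $q_f$ with no outgoing transition.

The selector states and $q_f$ are singleton classes for every view, so the components can be examined separately. An event that does not occur in a component is disabled there by whoever sees it. If a projection is deterministic on a component, it stays at the class of the true state and causes no stall there.

For $S\ne\emptyset$, let $\Pi(S)$ be a path with states $0,\dots,|S|$. Each event of $S$ labels one edge of the path, in both directions. The classes of any projection of $\Pi(S)$ are intervals, and the projection is deterministic. The two ends lie in the same class exactly when all of $S$ is hidden.

*Local rule $(i,S,T)$.* Take $\Pi(S)$ with initial state $0$, and add

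$$0\xrightarrow{a}\omega,\qquad |S|\xrightarrow{a}\alpha,\qquad \alpha\overset{y}{\longleftrightarrow}\omega\ \ (y\in T),\qquad \omega\xrightarrow{b}q_f .$$

Agent $3-i$ sees every event of this component, so it never stalls here and allows no illegal event. The projection of agent $i$ is deterministic unless the ends of the path are merged while $\alpha$ and $\omega$ are not. This happens exactly when the rule is violated. In that case agent $i$ can move to $\{\alpha\}$ on $a$ and refuse the legal event $b$.

*Joint rule $(S_1,S_2)$.* Take $\Pi(S_1)\,\|\,\Pi(S_2)$, with states $(k_1,k_2)$ and initial state $(0,0)$. Add $b$-transitions to $q_f$ from $(0,|S_2|)$ and from $(|S_1|,0)$.

The classes of agent 1 are products of an interval with a single value of $k_2$, and those of agent 2 are products of a single value of $k_1$ with an interval. Both projections are deterministic, so there is no stall. Each event of $S_1\cup S_2$ is enabled by the agent that senses it only when it is legal.

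If the rule is violated, both agents enable the illegal event $b$ at $(0,0)$. Otherwise assume, by symmetry, that $S_1\not\subseteq H_1$, and suppose that both agents enable $b$ at $(k_1,k_2)$. Since agent 2 does, $k_1\in\{0,|S_1|\}$. Since agent 1 does, $b$ is enabled at some $(k_1',k_2)$ with $k_1'\in\{0,|S_1|\}$ in the same interval as $k_1$. The two ends lie in different intervals, so $k_1'=k_1$ and $b$ is legal.

The task is reversible and can be built in polynomial time. By Lemma 1, it is decomposable under exactly the extensions that violate no rule. ∎

## REFERENCES

[1] M. Karimadini and H. Lin, "Communicate only when necessary: Cooperative tasking for multi-agent systems," arXiv:1106.3134, 2011.

[2] M. Karimadini and H. Lin, "Synchronized task decomposition for cooperative multi-agent systems," arXiv:0911.0231, 2009.

[3] M. Karimadini and H. Lin, "Cooperative tasking for deterministic specification automata," arXiv:1101.2002, 2011.

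[4] M. Karimadini and H. Lin, "Fault-tolerant cooperative tasking for multi-agent systems," arXiv:1101.2003, 2011.

[5] J. Komenda, T. Masopust and J. H. van Schuppen, "Coordination control of discrete-event systems revisited," arXiv:1307.4332, 2013.

[6] L. Lin, T. Masopust, W. M. Wonham and R. Su, "Automatic generation of optimal reductions of distributions," arXiv:1803.11034, 2018.

[7] C. Neary, Z. Xu, B. Wu and U. Topcu, "Reward machines for cooperative multi-agent reinforcement learning," *Proc. AAMAS*, 2021.

[8] D. Klukas and C. Neary, "Assume/guarantee contracts for the compositional multi-agent reinforcement learning of heterogeneous teams," arXiv:2611.19078, 2026.

[9] W. W. Armstrong, "Dependency structures of data base relationships," *Proc. IFIP Congress*, 1974.

[10] S. Jukna, *Boolean Function Complexity: Advances and Frontiers*, Springer, 2012.

[11] K. C. Wong and W. M. Wonham, "Hierarchical control of discrete-event systems," *Discrete Event Dynamic Systems*, vol. 6, 1996.

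[12] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova and D. Sokolov, "Monotone circuit complexity of matching," arXiv:2507.16105, 2025.

[13] P. Gopalan, P. G. Kolaitis, E. Maneva and C. H. Papadimitriou, "The connectivity of Boolean satisfiability: Computational and structural dichotomies," *SIAM J. Comput.*, vol. 38, 2009; arXiv:cs/0609072.

[14] S. J. Berkowitz, "On some relationships between monotone and non-monotone circuit complexity," Technical report, University of Toronto, 1982.

[15] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, vol. 5, 1984.

[16] N. Immerman, "Nondeterministic space is closed under complementation," *SIAM J. Comput.*, vol. 17, 1988.

[17] R. Szelepcsényi, "The method of forced enumeration for nondeterministic automata," *Acta Informatica*, vol. 26, 1988.
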